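# Sharp asymptotics for probability-plot and peaks-over-threshold estimators of the cure rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When follow-up is insufficient, the plateau of the Kaplan–Meier curve misses part of the susceptible population. Beirlant, Bladt and Van Keilegom proposed to recover this part by penalized least squares on the top order statistics. Their limit theorem requires one particular order of penalty and is centered at the uncorrected plateau. We show that regularization is not needed. For a fixed horizon, the estimators converge to the extrapolated proportion if and only if $kh^3\to\infty$ and $\lambda/h^4\to0$, where $h$ is the width of the window containing the top $k$ observations and $\lambda$ is the penalty. We derive a joint asymptotic representation for the cure rate and the tail parameter, with explicit variances and confidence intervals. It covers the peaks-over-threshold estimators and allows the horizon to grow with the sample size. The target is then the true cure rate, and the variance of fully observed cure indicators can be attained even when the plateau is not root-$n$ consistent. We also determine the effect of stronger penalties, which corrects the earlier theorem.

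## 1. Introduction

In many survival studies a proportion $1-p$ of the subjects, the cure rate, never experiences the event. The final height $p_n$ of the Kaplan–Meier estimator is consistent for $p$ only if follow-up covers the support of the susceptible lifetimes [9]. Otherwise some mass lies beyond the last censoring time and must be extrapolated.

Extreme value theory was brought to this problem by Escobar-Bach and Van Keilegom [5], who correct $p_n$ using three points of the Kaplan–Meier curve. A version for the Gumbel domain is given in [4], and covariates are treated in [6]. The central limit theorem in [5] holds for a fixed censoring endpoint carrying an atom. It is centered at a quantity which approaches $p$ when the endpoint is afterwards sent to infinity. The related problem of restoring a truncated Pareto-type tail is studied in [3].

The closest work is that of Beirlant, Bladt and Van Keilegom [2], to whom the probability-plot and peaks-over-threshold (POT) estimators below are due. Their Theorem 1 concerns the plot estimators, a fixed endpoint $\tau$, an exact power law for the censoring tail, and a penalty of order $h^2$. It is centered at $F(\tau)$, which is also the limit of $p_n$, so it does not show that any missing mass is recovered. Without the penalty its information matrix is singular.

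This singularity disappears at the next order of expansion, because the cure rate is identified by the curvature of the plot. Working at that order, we obtain necessary and sufficient conditions for recovering the missing mass, and a limit law which includes $\lambda=0$. The censoring law may be any continuous member of the Weibull max-domain, and the horizon may grow with $n$. We also find that under the penalty of [2] the slope estimator diverges, so that Theorem 1 of [2] does not hold as stated.

Section 2 recalls the estimators, Section 3 contains the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Cure rate estimators based on the top order statistics

We observe $n$ independent copies of $Z=\min(T,C)$ and $\delta=\mathbf 1_{\{T\le C\}}$, where $T$ and $C$ are independent. Times are measured on the logarithmic scale unless stated otherwise. The lifetime has continuous subdistribution function $F=pF_0$, with $0<p<1$. The censoring distribution $G$ is continuous with finite right endpoint $\tau$, and may depend on $n$. Bars denote survival functions, so $Z$ has survival function $\bar H=\bar F\bar G$.

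Let $\hat F$ be the Kaplan–Meier estimator and $p_n=\hat F(Z_{n,n})$. For $k<n$ put
$$t=Z_{n-k,n},\qquad \hat a=\hat F(t),\qquad X_j=Z_{n-j+1,n},\qquad E_j=X_j-t,\qquad j=1,\dots,k.$$
On $\mathbb R^k$ we use the inner product $\langle x,z\rangle=k^{-1}\sum_jx_jz_j$ and its norm.

### 2.1. Probability plots

Let
$$\psi(v)=\begin{cases}-\log(1-v)&\text{(Pareto plot)},\\ \log\{-\log(1-v)\}&\text{(Weibull plot)},\\ \Phi^{-1}(v)&\text{(log-normal plot)},\end{cases}$$
and $D_j(q)=\psi(\hat F(X_j)/q)-\psi(\hat a/q)$. The plot estimator minimizes
$$SS_0(\beta,q)=\|D(q)-\beta E\|^2+\lambda(q-p_n)^2,\qquad \lambda=\lambda_n\ge0. \tag{2.1}$$
The squares are averaged, as in the estimating equations (A.1)–(A.2) of [2].

### 2.2. Peaks over threshold

Reversing the regression gives
$$SS_1(\beta,q)=\|E-D(q)/\beta\|^2+\lambda(q-p_n)^2. \tag{2.2}$$
For the Pareto choice of $\psi$, the substitution $1-\pi=(1-q)/(1-\hat a)$ turns (2.2) into the Fréchet POT loss of [2]. With untransformed times it gives their Gumbel POT loss. We allow all three choices of $\psi$. For $\lambda=0$, (2.2) maximizes an uncentered plot correlation, in the spirit of [7].

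The index $\iota\in\{0,1\}$ records which loss is used. We write $(\hat\beta,\hat p)$ for any measurable global minimizer of $SS_\iota$ over $\beta>0$ and $p_n<q\le1$. The estimator is *defined* if a minimizer exists and at least one of the top $k$ observations is uncensored.

## 3. Asymptotic theory

### 3.1. Assumptions and notation

For $0<v<1$ define the functions
$$\ell=(1-v)\psi',\quad \chi=(1-v)\frac{\psi''}{\psi'},\quad r=\frac{v\chi}{1-v},\quad \mu=(1-v)(1+r),\quad \rho=(1-v)^2r'.$$
By Lemma 7, $\mu$ and $\rho$ are positive, and $\chi,\mu,\rho$ extend continuously to $v=1$ with value 1. For the Pareto plot, $\ell=\chi=\mu=\rho=1$. The population plot $y_q=\psi(F/q)$ satisfies
$$\frac{y_q''}{y_q'}=r(F/q)\frac{F'}{F}+\frac{F''}{F'}. \tag{3.1}$$

We treat a *fixed horizon*, $\tau=\tau_\infty<\infty$, and a *growing horizon*, $\tau=\tau_n\to\tau_\infty=\infty$. Derivatives at $\tau$ are taken from the left.

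**(F)** For some $p_\circ\in(0,1)$ and $\beta_\circ>0$, the function $y=\psi(F/p_\circ)$ is defined and twice continuously differentiable on a left neighborhood of $\tau_\infty$. Moreover $y'(x)\to\beta_\circ$ and $y''(x)\to0$ as $x\uparrow\tau_\infty$.

For a growing horizon, (F) forces $p_\circ=p$. It is then a von Mises form of the Pareto-type, Weibull-type and log-normal-type models of [2], and $\beta_\circ$ is the tail parameter.

For a fixed horizon, $p_\circ$ is the value of $q$ at which the plot has no curvature at $\tau$. It is unique, since $r$ is strictly increasing. It equals $p$ exactly when the true plot $\psi(F_0)$ has no curvature at $\tau$, for instance when the tail model is exact near $\tau$. Some such condition is unavoidable, as the data depend on $F$ only up to $\tau$. For the Pareto plot $p_\circ=(F-F'^2/F'')(\tau)$, the limit of the centering in [5] as its three points merge.

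Let $h$ solve $\bar H(\tau-h)=k/n$, and put
$$a=F(\tau),\qquad f=F'(\tau),\qquad \Delta=p_\circ-a,\qquad \eta=\frac{fh}{\Delta},\qquad m=\frac{kfh}{1-a}.$$
Here $\Delta$ is the missing mass, and $m$ is the order of the number of events above the threshold.

**(G)** We have $k\to\infty$ and $\eta\to0$. For some $\alpha>0$, $\bar G(\tau-hx)/\bar G(\tau-h)\to x^\alpha$ for $0\le x\le2$.

For a fixed $G$, this holds whenever $k\to\infty$, $k/n\to0$ and $G$ has extreme value index $\gamma_c=-1/\alpha<0$. Finally, let
$$d_\alpha=\frac{6\alpha}{(\alpha+1)(\alpha+2)(\alpha+3)^2(\alpha+4)},\qquad V_\alpha=\frac{(\alpha+3)(\alpha+4)(13\alpha^2+49\alpha+48)}{9(\alpha+5)},$$
$$N=\eta^2m,\qquad L=\frac{4\lambda\Delta^2}{d_\alpha h^2\eta^2},\qquad B=\frac\Delta f\sup_{[\tau-2h,\tau]}|y''|,\qquad s=N^{-1/2}+B,$$
$$\sigma_0^2=\frac{(1-a)^2}{n}\int_{-\infty}^{\tau-h}\frac{dF}{\bar F\bar H},\qquad v_\circ=\lim\frac a{p_\circ},\qquad \mu_\circ=\mu(v_\circ),\qquad \rho_\circ=\rho(v_\circ).$$
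The quantities $N$, $L$ and $B$ measure the effective sample size, the penalty and the model bias. We always have $B\to0$. For a fixed horizon, $N$ and $L$ are constant multiples of $kh^3$ and $\lambda/h^4$.

### 3.2. Consistency and limit distribution

We say that the estimator *recovers the missing mass* if it is defined with probability tending to one and
$$(\hat p-p_n)/\Delta\overset{P}{\to}1.$$
For a fixed horizon this means $\hat p\overset P\to p_\circ$. The loss (2.1) becomes flat when the horizon grows, and that case alone needs a side condition.

**(R)** Either the horizon is fixed, or $\iota=1$, or $s=o(f+L^{1/4})$.

**Theorem 1 (Consistency).** *Assume (F) and (G). If the estimator recovers the missing mass, then*
$$N\to\infty\quad\text{and}\quad L\to0. \tag{3.2}$$
*Conversely, (3.2) and (R) imply that it recovers the missing mass and that $\hat\beta\overset P\to\beta_\circ$.*

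**Theorem 2 (Asymptotic representation).** *Assume (F), (G), (R) and (3.2). Then*
$$\hat p-p_\circ=\sigma_0\,\xi_0+\Delta\,\Gamma,\qquad \hat\beta-y'(\tau)=-\beta_\circ\mu_\circ\Gamma+o_p(s+L),$$
*where*
$$\Gamma=\frac1{\rho_\circ}\left\{\sqrt{\frac{V_\alpha}{N}}\;\xi_1+\mathcal B\right\}-\frac{L}{\rho_\circ^2\,\beta_\circ^{2(1-\iota)}}+o_p(s+L).$$
*Here $(\xi_0,\xi_1)$ converges in distribution to a pair of independent standard normal variables, and $\mathcal B=O_p(B)$. If $y''/y''(\tau)\to1$ uniformly on $[\tau-2h,\tau]$, one may take $\mathcal B=\Delta y''(\tau)/(f\beta_\circ)$.*

The variance can be estimated with no further tuning. Put $\hat\alpha=kE_1/\sum_jE_j-1$, let $\delta_{i,n}$ be the indicator attached to $Z_{i,n}$, and set
$$\hat\sigma^2=(1-\hat a)^2\sum_{i\le n-k}\frac{\delta_{i,n}}{(n-i+1)^2}+\frac{V_{\hat\alpha}\,(1-p_n)(\hat p-p_n)^4}{\rho(p_n/\hat p)^2\,k\,(p_n-\hat a)^3}.$$

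**Corollary 3.** *(i) Under the conditions of Theorem 2, if $\Delta(B+L)=o(\sigma_0+\Delta N^{-1/2})$, then*
$$(\hat p-p_\circ)/\hat\sigma\overset d\to\mathcal N(0,1).$$

*(ii) Assume (F) with a growing horizon, and $\Delta=n^{-\zeta+o(1)}$ for some $0<\zeta<1$. Suppose that the law of $C-\tau$ is fixed and has a negative extreme value index. Take $\iota=1$, $\lambda=0$ and $k=\lfloor ne^{-\sqrt{\log n}}\rfloor$. If $\sqrt n\,\Delta B\to0$, then*
$$\sqrt n\,(\hat p-p)\overset d\to\mathcal N\big(0,p(1-p)\big).$$

**Remark 4.**

1. Suppose that the horizon is fixed and the tail model is exact near $\tau$. For $\lambda=0$ and either loss, $\hat p$ is consistent for the true $p$ if and only if $kh^3\to\infty$. In that case
$$\sqrt{kh^3}\,(\hat p-p)\overset d\to\mathcal N\Big(0,\frac{V_\alpha(1-a)(p-a)^4}{\rho_\circ^2f^3}\Big).$$
Under uniform censoring the condition reads $k/n^{3/4}\to\infty$, and $V_1=1100/27$.

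2. Suppose instead that $y=\psi(F_0)$ only satisfies (F) at infinity. Then the fixed-horizon target $p_\circ(\tau)$ exists for all large $\tau$, and its bias is of smaller order than that of the plateau:
$$\frac{p_\circ(\tau)-p}{p-F(\tau)}=(1+o(1))\frac{\ell(F_0(\tau))\,y''(\tau)}{\beta_\circ^2}\to0,\qquad\tau\to\infty. \tag{3.3}$$

3. The limit in Corollary 3(ii) is that of the sample proportion when every cure status is known. For a Pareto-type tail with index $\gamma$ and $y''(x)=O(e^{-\nu x})$, the bias condition holds when $\zeta>1/(2+2\gamma\nu)$. This includes values $\zeta<1/2$, for which $\sqrt n(p_n-p)\to-\infty$ in probability.

4. When $N\to\infty$, the choice $L=s^2$ always satisfies (R) and is negligible in Theorem 2.

### 3.3. Stronger regularization

**Theorem 5 (Larger penalties).** *Assume (F) and (G), with a fixed horizon, $\iota=0$ and $kh\to\infty$.*

*(i) If $kh^3\to\infty$ and $\lambda/h^4\to c_0\in(0,\infty)$, then $\hat p$ approaches in probability the set of minimizers over $(a,1]$ of*
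$$\tfrac14d_\alpha\,y_q''(\tau)^2+c_0(q-a)^2.$$
*This set is a compact subset of $(a,p_\circ)$.*

*(ii) If $\lambda/(h^4+h/k)\to\infty$, then $\hat p\overset P\to a$ and $\hat\beta\overset P\to\infty$.*

*(iii) If, in addition to the condition in (ii), $kh^3\to\infty$ and $\lambda=O(1)$, put*
$$\ell_\lambda=\ell\big(1-(h^4/\lambda)^{1/6}\big),\qquad \Delta_\lambda=\Big(\frac{d_\alpha f^4\ell_\lambda^2h^4}{2\lambda}\Big)^{1/6}.$$
*Then $(\hat p-a)/\Delta_\lambda\overset P\to1$ and $\hat\beta\Delta_\lambda/(f\ell_\lambda)\overset P\to1$.*

**Remark 6.** In [2], $h\asymp(k/n)^{-\gamma_c}$, and the conditions of Theorem 1 there read $kh\to\infty$ and $\lambda\sim ch^2$. That theorem asserts a finite limit for $\hat\beta$ and a centered normal law for $\hat p-a$.

Theorem 5 shows instead that $\hat\beta\to\infty$. For the Pareto plot with $kh^3\to\infty$, it also shows that $\hat p-a$ is equivalent to a positive constant times $h^{1/3}$. Exact Pareto lifetimes, uniform censoring and $k=\lfloor n^{0.9}\rfloor$ give a counterexample. The proof in [2] linearizes $\psi(\hat F/\hat p)$ around $F_0(\tau)$, whereas the argument of $\psi$ tends to the singular point 1 when $\hat p\to a$.

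If the squares are summed rather than averaged, as in display (2.9) of [2], the penalty becomes $\lambda\sim ch^2/k$ in our notation. For $kh^3\to\infty$, our Theorem 1 then gives $\hat p\to p_\circ\ne a$. The assertion therefore fails under that reading too.

## 4. Conclusion

Least squares on the top order statistics does recover the mass beyond the end of follow-up. This requires a window wide enough to reveal the curvature of the plot, and a penalty too weak to hide it. Theorem 1 makes both requirements exact, and Theorem 2 supplies the resulting inference. We have not treated windows with $\eta\not\to0$ or a data-driven choice of $k$, and we do not claim that (R) is necessary.

## Appendix A: Proofs

Throughout, $c$ and $K$ are positive constants which may change from line to line. Inequalities between random quantities hold with probability tending to one, and their limits are in probability unless stated otherwise. Functions act on vectors coordinatewise, and order symbols for vectors refer to $\|\cdot\|$.

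### A.1. The plotting functions

**Lemma 7.** *For each $\psi$ we have $r>-1$, $r'>0$ and $\chi\le1$, and $\ell$ is nonincreasing. As $v\to1$, we have $\chi,\mu,\rho\to1$, and $\ell(v)\sim c|\log(1-v)|^{-i}$ with $i=0,1,\frac12$ in the Pareto, Weibull and log-normal cases. For each $v_0>0$, the function $\chi$ is bounded on $[v_0,1)$, and on this interval*
$$|\chi(v)-\chi(v')|+\Big|\log\frac{\ell(v)}{\ell(v')}\Big|\le K\Big|\log\frac{1-v}{1-v'}\Big|. \tag{A.1}$$

*Proof.* In the Pareto case $r=v/(1-v)$ and everything is immediate. In the Weibull case put $z=-\log(1-v)$. Then $\ell=1/z$, $\chi=1-1/z$, $(1-v)\chi'=z^{-2}$, and
$$1+r=1+(e^z-1)(1-1/z)=\sum_{j\ge1}\frac{jz^j}{(j+1)!}.$$
In the log-normal case put $z=\Phi^{-1}(v)$. Then $\ell$ is the Mills ratio at $z$, so $\chi=z\ell<1$ and $\chi\to1$. Also $(1-v)\chi'=\ell^2+\chi(\chi-1)$, and
$$1+r=1+\frac{z\Phi(z)}{\Phi'(z)}=\int_0^\infty xe^{zx-x^2/2}\,dx.$$
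In both cases $1+r$ is positive with positive derivative, and $(1-v)\chi'\to0$. The remaining claims follow from
$$(\log\ell)'=\frac{\chi-1}{1-v},\qquad \mu=1-v+v\chi,\qquad \rho=\chi+v(1-v)\chi'.\qquad\square$$

Let $S=(p_\circ-F)/F'=\ell(F/p_\circ)/y'$, which is bounded near $\tau_\infty$. Hence $h=\eta S(\tau)\to0$ and $B\to0$. By (3.1),
$$SF''/F'=Sy''/y'-\chi(F/p_\circ)\to-\chi(v_\circ)\qquad\text{as }x\uparrow\tau_\infty.$$
So $S'=-1-SF''/F'$ is bounded, and $S/S(\tau)=1+O(\eta)$ on $[\tau-2h,\tau]$. Uniformly on this interval, it follows that
$$F'/f=1+O(\eta),\qquad hF''/f=-\eta\{\chi(v_\circ)+o(1)\}. \tag{A.2}$$
Also $m/k\to0$, since $fh=\eta\Delta$. On the same interval the cumulative hazard $\Lambda=-\log\bar F$ has density $(1+o(1))m/(kh)$.

### A.2. The Kaplan–Meier estimator above the threshold

We use three standard results.

- *Duhamel's identity* ([8]; [1, Section IV.3]). Let $Y$ be the number at risk and $M$ the compensated process counting events, so that $d\langle M\rangle=Yd\Lambda$. Up to the largest observation,
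$$\hat F(x)-F(x)=\bar F(x)\int_{-\infty}^x\frac{1-\hat F(z-)}{\bar F(z)}\frac{dM(z)}{Y(z)}. \tag{A.3}$$
- *Rebolledo's theorem* [1, Theorem II.5.1]. Consider square-integrable martingales whose jumps are bounded by constants tending to zero. If their predictable variations at a given time converge to a constant, their values there are asymptotically centered normal with that variance, and their optional variations have the same limit. Convergence at all times of a compact interval to a continuous function gives weak convergence to the corresponding Gaussian martingale.
- *The ratio theorem* [10]. If $k\to\infty$, then $Y/(n\bar H)\to1$ uniformly on $\{\bar H\ge k/(2n)\}$.

Define
$$u_j=\frac{E_j}h,\qquad w_j=\frac{\hat F(X_j)-\hat a}{fh},\qquad w_j^\circ=\frac{F(X_j)-F(t)}{fh},\qquad e=w-w^\circ.$$
Let $\Pi$ be the orthogonal projection onto $u^\perp$, and put $\phi=\Pi u^2$. Let $P_\alpha$ be the law on $[0,1]$ with survival function $(1-x)^\alpha$.

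**Lemma 8.** *Assume (F) and (G).*

*(i) The empirical law of the $u_j$ converges to $P_\alpha$. Moreover $u_1\to1$, $\|\phi\|^2\to d_\alpha$, $\hat a-F(t)=O_p(k^{-1/2})$ and $p_n-\hat a=O_p(m/k)$.*

*(ii) If the estimator is defined with probability tending to one, then $m\to\infty$.*

*(iii) If $m\to\infty$, then $\max_j|w_j-u_j|\to0$ and $\|e\|=O_p(m^{-1/2})$. Furthermore,*
$$\xi_0=\frac{\hat a-F(t)}{\sigma_0},\qquad \xi_1=\frac{2\sqrt m\,\langle e,\phi\rangle}{d_\alpha\sqrt{V_\alpha}}$$
*are asymptotically independent and standard normal.*

*Proof.* **The design.** Since $\bar H(t)$ is a uniform order statistic, $n\bar H(t)/k\to1$. By (G) and monotonicity, $n\bar H(\tau-hx)/k\to x^\alpha$ uniformly on $[0,2]$. Hence $(\tau-t)/h\to1$.

Let $\mathcal G$ be generated by the $n-k$ smallest observations and their indicators. Given $\mathcal G$, the other $k$ observations form an independently censored sample with lifetime distribution $F_t=(F-F(t))/\bar F(t)$. By passing to almost surely convergent subsequences, we may treat $t$ as deterministic in conditional arguments.

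The rescaled exceedances have survival function $\bar H(t+hx)/\bar H(t)\to(1-x)_+^\alpha$. This gives the convergence of their empirical law, and $u_1\to1$. The $i$th moment of $P_\alpha$ is $i!/\{(\alpha+1)\cdots(\alpha+i)\}$. Thus, uniformly in $j$,
$$\phi_j=\varphi(u_j)+o_p(1),\qquad \varphi(x)=x^2-\frac{3x}{\alpha+3},\qquad \int\varphi^2dP_\alpha=d_\alpha.$$

Up to time $t$ we have $Y>k$. The martingale in (A.3), stopped at $t$, therefore has second moment $O(1/k)$. Doob's inequality gives $\sup_{x\le t}|\hat F-F|=O_p(k^{-1/2})$.

Increments of $\hat F$ are bounded by those of the Nelson–Aalen estimator. Hence, for $0\le x<1$,
$$\mathbb E\{p_n-\hat F(t+hx)\mid\mathcal G\}\le\Lambda(\tau)-\Lambda(t+hx)=(1-x+o_p(1))\,m/k. \tag{A.4}$$
This proves (i).

Each exceedance is uncensored with conditional probability at most $2m/k$. All of them are therefore censored with conditional probability at least $(1-2m/k)^k$. This stays away from zero along any subsequence on which $m$ is bounded, which proves (ii).

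**Above the threshold.** Now let $m\to\infty$, and work conditionally on $\mathcal G$. Let $W$ be the martingale integral in (A.3) for the sample of $k$ exceedances, whose Kaplan–Meier estimator is $(\hat F-\hat a)/(1-\hat a)$. Then
$$fh\,e_j=(1-\hat a)\bar F_t(X_j)W(X_j)-\{\hat a-F(t)\}F_t(X_j).$$
With $\widetilde W(x)=km^{-1/2}W(t+hx)$, this gives
$$\sqrt m\,e_j=(1+o_p(1))\widetilde W(u_j)+o_p(1)\qquad\text{uniformly in }j.$$

Each $X_j$ is a stopping time, $d\langle W\rangle\le2\,d\Lambda/Y$, and $\sum_j\mathbf 1_{\{X_j\ge x\}}=Y(x)$ for $x>t$. Therefore
$$\mathbb E\{\|\widetilde W(u)\|^2\mid\mathcal G\}\le\frac{2k}{m}\{\Lambda(\tau)-\Lambda(t)\}\le3. \tag{A.5}$$
This proves the bound on $\|e\|$. No integrability of $1/\bar G$ at the endpoint is needed.

Fix $x_0<1$. On $[0,x_0]$ we have $Y(t+hx)/k\to(1-x)^\alpha$ uniformly. Stop $\widetilde W$ if this ratio falls below $(1-x_0)^\alpha/2$, an event of vanishing probability. Its jumps are then $O(m^{-1/2})$, and its predictable variation tends to $\int_0^x(1-z)^{-\alpha}dz$. So $\widetilde W$ converges weakly on $[0,x_0]$ to a continuous Gaussian martingale $\mathbb W$ with this variance. Consequently
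$$\frac1k\sum_{u_j\le x_0}\varphi(u_j)\widetilde W(u_j)\overset d\to\int_0^{x_0}\varphi\,\mathbb W\,dP_\alpha.$$
By Cauchy–Schwarz, the remaining terms contribute at most $K\|\widetilde W(u)\|\{(1-x_0)^{\alpha/2}+o_p(1)\}$. The analogous bound holds for the limit, since $\mathbb E\int\mathbb W^2dP_\alpha=1$.

Letting $x_0\uparrow1$ and using (A.5), we find that $\langle\widetilde W(u),\varphi(u)\rangle$ is conditionally asymptotically centered normal. Its limiting variance is $\int_0^1J(z)^2z^{-\alpha}dz$, where
$$J(z)=\int_{1-z}^1\varphi\,dP_\alpha=\frac{\alpha z^\alpha}{\alpha+3}\Big(1-\frac{2\alpha+3}{\alpha+1}z+\frac{\alpha+3}{\alpha+2}z^2\Big).$$
Integration gives
$$\int_0^1\frac{J(z)^2}{z^\alpha}dz=\frac{\alpha^2(13\alpha^2+49\alpha+48)}{(\alpha+1)^2(\alpha+2)^2(\alpha+3)^3(\alpha+4)(\alpha+5)}=\frac{d_\alpha^2V_\alpha}4.$$
Thus $\xi_1$ is asymptotically standard normal and asymptotically independent of $\mathcal G$.

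The functional limit and (A.2) also give $\{\hat F(t+hx)-\hat a\}/(fh)\to x$ uniformly on $[0,x_0]$. Monotonicity and (A.4), with $x_0\uparrow1$, then yield $\max_j|w_j-u_j|\to0$.

**At the threshold.** The interval $[\tau-2h,\tau-h]$ contributes at least $cm/k^2$ to $\sigma_0^2$. Replacing the upper limit $\tau-h$ by $t$ changes $\sigma_0^2$ by $o_p(m/k^2)$.

Stop the martingale in (A.3) at $t$ and multiply it by $(1-a)/\sigma_0$. Its jumps are $O(m^{-1/2})$. Its predictable variation tends to 1, by the ratio theorem and the uniform consistency of $\hat F$ up to $t$. Hence the $\mathcal G$-measurable variable $\xi_0$ is asymptotically standard normal. Convergence of the optional variation also shows that the first term of $\hat\sigma^2$ equals $\sigma_0^2(1+o_p(1))$. $\square$

### A.3. The profile loss

Assume from now on that $m\to\infty$. Write $q=\hat a+\Delta\theta$. Then $q-p_n=\Delta(\theta-\eta w_1)$, and $\theta$ ranges over $\Theta=(\eta w_1,(1-\hat a)/\Delta]$. Since $p_\circ<1$, this set contains a fixed neighborhood of 1. Define
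$$v_{\theta,x}=\frac{\hat a+fhx}{q}=1-\frac{\Delta(\theta-\eta x)}q,\qquad b(\theta)=\frac fq\psi'(v_{\theta,0})=\frac{f\ell(v_{\theta,0})}{\Delta\theta},$$
$$g_\theta(x)=\frac{\psi(v_{\theta,x})-\psi(v_{\theta,0})}{hb(\theta)},\qquad \kappa(\theta)=\frac{\chi(v_{\theta,0})}\theta=\frac{\Delta\, r(\hat a/q)}{\hat a}.$$
Then $D(q)=hb(\theta)g_\theta(w)$, $g_\theta(0)=0$ and $g_\theta'(0)=1$. All arguments $v_{\theta,x}\ge\hat a$ stay away from zero, so Lemma 7 applies uniformly. Differentiation gives
$$\frac{g_\theta''}{g_\theta'}(x)=\frac{\eta\chi(v_{\theta,x})}{\theta-\eta x},\qquad \partial_\theta\frac{g_\theta''}{g_\theta'}(x)=-\frac{\eta\rho(v_{\theta,x})}{(\theta-\eta x)^2}, \tag{A.6}$$
$$\frac{b'}{b}(\theta)=-\frac{\mu(v_{\theta,0})}\theta,\qquad \kappa'(\theta)=-\frac{\rho(v_{\theta,0})}{\theta^2}. \tag{A.7}$$

Put $R(\theta)=2\eta^{-1}\Pi g_\theta(w)$. Least squares in $\beta$, or in $1/\beta$, yields
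$$\min_\beta SS_\iota=\tfrac14d_\alpha h^2\eta^2Q(\theta),\qquad Q(\theta)=\frac{\omega(\theta)\|R(\theta)\|^2}{d_\alpha}+L(\theta-\eta w_1)^2.$$
Here $\omega=b^2$ for $\iota=0$, and $\omega=\|u\|^2/\|g_\theta(w)\|^2$ for $\iota=1$. The minimizing slope is
$$b(\theta)\,\frac{\langle g_\theta(w),u\rangle}{\|u\|^2}\Big(1-\frac{\|\Pi g_\theta(w)\|^2}{\|g_\theta(w)\|^2}\Big)^{-\iota}>0. \tag{A.8}$$

**Lemma 9.** *Uniformly over $\theta\in\Theta$ with $\theta\ge4\eta$,*
$$R(\theta)=\{\kappa(\theta)-\kappa(1)\}\phi+2\eta^{-1}\Pi e+O(\eta/\theta^2)+(1+1/\theta)\,o_p(1). \tag{A.9}$$
*If $N\to\infty$, then for each $\epsilon\in(0,1)$ there is $c>0$ such that*
$$\omega(\theta)\|R(\theta)\|^2\ge c\,b(\theta)^{2(1-\iota)}(1+1/\theta)^2\qquad\text{for all }\theta\in\Theta\text{ with }|\theta-1|\ge\epsilon. \tag{A.10}$$

*Proof.* For $\theta\ge4\eta$ and $0\le x\le2$, (A.1) and (A.6) give $g_\theta''/g_\theta'=\eta\kappa(\theta)+O(\eta^2/\theta^2)$. Hence $c\le g_\theta'\le K$, and
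$$g_\theta(x)=x+\tfrac12\eta\kappa(\theta)x^2+O(\eta^2/\theta^2).$$
By (A.2), $w^\circ=\{F'(t)/f\}u-\frac12\eta\chi(v_\circ)u^2+o_p(\eta)$. Also $\Pi w^2=\phi+o_p(1)$, $|\kappa(\theta)|\le K/\theta$ and $\kappa(1)\to\chi(v_\circ)$. Together these prove (A.9).

By (A.7), for $|\theta-1|\ge\epsilon$,
$$|\kappa(\theta)-\kappa(1)|\ge c|1/\theta-1|\ge\tfrac13c\epsilon(1+1/\theta).$$
Moreover $\|e\|/\eta=O_p(N^{-1/2})\to0$. So (A.9) implies (A.10) for $\theta\ge A\eta$, if the constant $A\ge4$ is large enough. For $\iota=1$ we use here that $\omega\ge c$ on this range.

For $\theta\le A\eta$, put $z=\eta/\theta\in[1/A,5/4]$. Uniformly in such $\theta$ and in $x\le2/3$, we have $v_{\theta,x}\to1$. Then (A.6) gives
$$g_\theta(x)=-z^{-1}\log(1-zx)+o_p(1).$$
The functions $x$ and $-z^{-1}\log(1-zx)$ are linearly independent in $L^2([0,\frac12],P_\alpha)$. By compactness, the least eigenvalue of their Gram matrix is bounded below uniformly in $z$. Keeping only the coordinates with $u_j\le\frac12$, we obtain
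$$\min_\beta\|g_\theta(w)-\beta u\|\ge c,\qquad \min_\gamma\|u-\gamma g_\theta(w)\|\ge c.$$
Thus $\omega\|R\|^2\ge c\,b^{2(1-\iota)}\eta^{-2}$. Since $1+1/\theta\le2/\eta$ on $\Theta$, (A.10) follows. $\square$

Next consider $\theta_\circ=(p_\circ-F(t))/\Delta=1+O_p(\eta)$, which corresponds to $q=p_\circ+\hat a-F(t)$. Let $b^\circ$ and $g^\circ$ be defined like $b$ and $g$, with $(F(t),p_\circ)$ in place of $(\hat a,q)$. This replacement multiplies $1-v_{\theta_\circ,x}$ by $q/p_\circ=1+O_p(k^{-1/2})$. By (A.1) and (A.6),
$$b(\theta_\circ)/b^\circ=1+O_p(k^{-1/2}),\qquad \sup_{[0,2]}|g_{\theta_\circ}-g^\circ|=O_p(\eta k^{-1/2}). \tag{A.11}$$
Here $b^\circ=y'(t)f/F'(t)\to\beta_\circ$ and $(g^\circ)'=1+O(\eta)$. Since $g^\circ(w_j^\circ)=\{y(X_j)-y(t)\}/(hb^\circ)$, we have uniformly in $j$
$$g_{\theta_\circ}(w_j)=\frac{y(X_j)-y(t)}{hb^\circ}+e_j\{1+O(\eta)\}+O_p(\eta k^{-1/2}). \tag{A.12}$$
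Write $y(X_j)-y(t)=y'(t)hu_j+\frac12h^2u_j^2y''(x_j^*)$, with $x_j^*\in[t,X_j]$. Both $m^{-1/2}$ and $k^{-1/2}$ are $o(N^{-1/2})$, so
$$R(\theta_\circ)=\mathbf b+2\eta^{-1}\Pi e+o_p(N^{-1/2}),\qquad \mathbf b=\frac{\Delta}{fb^\circ}\Pi\{u^2y''(x^*)\}=O_p(B). \tag{A.13}$$

### A.4. Proof of Theorems 1 and 2

Write $\hat\theta=(\hat p-\hat a)/\Delta$. Recovery of the missing mass amounts to existence together with $\hat\theta\to1$.

**Sufficiency.** Assume (3.2) and (R). Then $m\to\infty$, and (A.13) gives $Q(\theta_\circ)=O_p(s^2+L)\to0$.

Fix a small $\epsilon>0$. By (A.7) and (A.11), $b$ is decreasing and $b(1)\to\beta_\circ$. So (A.10) gives $Q\ge c$ on $\theta\le1-\epsilon$. When $\iota=1$ it gives the same bound on $\theta\ge1+\epsilon$.

Let $\iota=0$ and $\theta\ge1+\epsilon$. Comparison with $q=1$ gives $b(\theta)\ge f\psi'(\hat a)\ge cf$. Monotonicity of $\ell$ gives $b(\theta)\ge b(1)/\theta$. Hence
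$$Q(\theta)\ge c(f^2+\theta^{-2}+L\theta^2)\ge c(f^2+\sqrt L).$$
Under (R), $s^2+L=o(f^2+\sqrt L)$; for a fixed horizon this holds because $f$ is constant.

In every case, the infimum of $Q$ over $|\theta-1|\ge\epsilon$ exceeds $Q(\theta_\circ)$. By continuity a global minimizer exists, and all minimizers lie within $\epsilon$ of 1. Thus $\hat\theta\to1$, and (A.8) gives $\hat\beta\to\beta_\circ$.

**The estimating equation.** Suppose only that the missing mass is recovered. By Lemma 8(ii), $m\to\infty$. Integrating (A.6) twice gives
$$\partial_\theta g_\theta(x)=-\tfrac12\eta\rho_\circ x^2+o_p(\eta),$$
uniformly for $x\le2$ and for $\theta$ between $\theta_\circ$ and $\hat\theta$. So $R'=-\rho_\circ\phi+o_p(1)$ there. With $\hat R=R(\hat\theta)$ and $\Gamma=\hat\theta-\theta_\circ$,
$$\hat R=R(\theta_\circ)-\Gamma\{\rho_\circ\phi+o_p(1)\}. \tag{A.14}$$

We have $\omega(\hat\theta)\to\omega_\circ=\beta_\circ^{2(1-\iota)}$. For $\iota=0$, $(\omega'/\omega)(\hat\theta)\to-2\mu_\circ$. For $\iota=1$, $(\omega'/\omega)(\hat\theta)=O_p(\eta)$, and $\eta\|\hat R\|\to0$. Since $\hat\theta$ is an interior point, $Q'(\hat\theta)=0$, which reads
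$$\rho_\circ\langle\hat R,\phi\rangle+(1-\iota)\{\mu_\circ+o_p(1)\}\|\hat R\|^2+o_p(\|\hat R\|)=\frac{d_\alpha L}{\omega_\circ}\{1+o_p(1)\}. \tag{A.15}$$

**Necessity.** Suppose that $N$ is bounded along a subsequence. By (A.13) and (A.14),
$$\widetilde R:=\sqrt N\hat R=2\sqrt m\,\Pi e+o_p(1).$$
So $\|\widetilde R\|=O_p(1)$, and $\langle\widetilde R,\phi\rangle$ has a nondegenerate centered normal limit.

If $\iota=1$, multiplying (A.15) by $\sqrt N$ gives $\langle\widetilde R,\phi\rangle+o_p(1)\ge0$. This contradicts the normal limit.

If $\iota=0$, multiplying by $N$ gives
$$\rho_\circ\sqrt N\langle\widetilde R,\phi\rangle+\mu_\circ\|\widetilde R\|^2+o_p(1)=d_\alpha\omega_\circ^{-1}LN\{1+o_p(1)\}.$$
The left side is tight, so the deterministic sequence $LN$ is bounded. The right side is then below a fixed constant with probability tending to one. But $\|\widetilde R\|^2\ge\langle\widetilde R,\phi\rangle^2/\|\phi\|^2$, so the left side exceeds any given constant with probability bounded away from zero. This is again a contradiction.

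Hence $N\to\infty$. Now (A.13) and (A.14) give $\hat R=o_p(1)$, and (A.15) forces $L\to0$. Theorem 1 is proved.

**The representation.** Under the conditions of Theorem 2, the quadratic term in (A.15) is $o_p(\|\hat R\|)$. Substituting (A.14) gives
$$\rho_\circ^2d_\alpha\Gamma\{1+o_p(1)\}=\rho_\circ\langle R(\theta_\circ),\phi\rangle-d_\alpha L/\omega_\circ+o_p(s+L).$$
By (A.13) and Lemma 8, this is the stated expansion of $\Gamma$, with $\mathcal B=\langle\mathbf b,\phi\rangle/d_\alpha$. If $y''/y''(\tau)\to1$ uniformly, then $\mathcal B=\Delta y''(\tau)/(f\beta_\circ)+o_p(B)$. The formula for $\hat p$ is the identity $\hat p-p_\circ=\hat a-F(t)+\Delta\Gamma$.

For the slope, note that $h\sup|y''|=\eta B$, $\|e\|=O_p(\eta N^{-1/2})$ and $\partial_\theta g_\theta=O_p(\eta)$. Thus (A.12) gives
$$b^\circ g_{\hat\theta}(w)=y'(\tau)u+O_p\{\eta(s+L)\}.$$
By (A.7) and (A.11), $b(\hat\theta)/b^\circ=1-\mu_\circ\Gamma+o_p(s+L)$. Inserting both expansions into (A.8) completes the proof. $\square$

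### A.5. Proof of Corollary 3 and of (3.3)

(i) Lemma 8 and Theorem 1 give
$$\hat\alpha\to\alpha,\qquad \frac{p_n-\hat a}{fh}\to1,\qquad \frac{\hat p-p_n}{\Delta}\to1,\qquad \frac{p_n}{\hat p}\to v_\circ.$$
So the second term of $\hat\sigma^2$ is equivalent to $V_\alpha\Delta^2/(\rho_\circ^2N)$. The first is equivalent to $\sigma_0^2$, by the end of the proof of Lemma 8. The claim follows from Theorem 2.

(ii) Regular variation gives the ratio condition in (G), and $\log h\sim-\sqrt{\log n}/\alpha$. By Lemma 7, $f/\Delta=y'(\tau)/\ell(a/p)$ lies between $c$ and $K\log n$. Therefore
$$\eta\to0,\qquad N=n^{1-\zeta+o(1)}\to\infty,\qquad \Delta N^{-1/2}=o(n^{-1/2}).$$
By Theorem 2, it remains to show that $n\sigma_0^2\to p(1-p)$.

By dominated convergence, the contribution of $(-\infty,\tau-1]$ to $n\sigma_0^2$ tends to $(1-p)^2\int dF/\bar F^2=p(1-p)$. The rest is at most $K(n/k)\{p-F(\tau-1)\}$. Since $y(\tau-1)\ge y(\tau)-2\beta_\circ$, each of the three choices of $\psi$ gives $p-F(\tau-1)\le\Delta^c$. As $n/k=n^{o(1)}$, the rest tends to zero. $\square$

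To prove (3.3), put $q=a+(p-a)\theta$ and $\bar\kappa(\theta)=(p-a)r(a/q)/a$. By (3.1), the equation $y_q''(\tau)=0$ is equivalent to
$$\bar\kappa(\theta)-\bar\kappa(1)=-\ell(a/p)\,y''(\tau)/y'(\tau)^2.$$
The right side tends to zero, and $\bar\kappa'(\theta)=-\rho(a/q)/\theta^2\to-\theta^{-2}$ locally uniformly. Existence and (3.3) follow from the intermediate and mean value theorems. $\square$

### A.6. Proof of Theorem 5

Here $m\to\infty$, so the top $k$ observations include an event with probability tending to one. As $q\downarrow p_n$, we have $D_1(q)\to\infty$, and $D(q)/D_1(q)$ tends to a nonzero vector of zeros and ones. This vector is not proportional to $E$, whose entries are positive and distinct. So the profile loss tends to infinity, and a minimizer exists.

(i) We have $Q(\theta_\circ)=O_p(1)$, so (A.10) gives $1/\hat\theta=O_p(1)$. By (3.1),
$$b(\theta)\frac f\Delta\{\kappa(\theta)-\kappa(1)\}\to y_q''(\tau)$$
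uniformly for $q$ in compact subsets of $(a,1]$. By (A.9), $h^{-4}\min_\beta SS_0$ converges uniformly on such sets to the stated function. Hence $\hat p$ approaches its set of minimizers.

The limit function tends to infinity at $a$. Its values for $q>p_\circ$ exceed its value at $p_\circ$, where its derivative is $2c_0\Delta>0$. The minimizers therefore form a compact subset of $(a,p_\circ)$.

(ii) The assumption says that $1+1/N=o(L)$. For each small fixed $\theta_1>0$, (A.9) gives $Q(\theta_1)\le L\theta_1^2+o_p(L)$. Since $Q(\hat\theta)\ge L(\hat\theta-\eta w_1)^2$, it follows that $\hat\theta\to0$ and $\hat p\to a$.

Because $\chi>0$ near 1, the function $g_{\hat\theta}$ is convex, so $g_{\hat\theta}(w_j)\ge w_j$. By (A.8),
$$\hat\beta\ge\frac f{\hat p}\,\psi'(\hat a/\hat p)\,\frac{\langle w,u\rangle}{\|u\|^2}\to\infty.$$

(iii) Put $\theta_\lambda=\Delta_\lambda/\Delta$. By Lemma 7 and $\lambda=O(1)$, we have $\theta_\lambda\to0$ and $\theta_\lambda/\eta\to\infty$. Let $\theta=z\theta_\lambda$, with $z$ in a compact subset of $(0,\infty)$. Lemma 7 and (A.9) give, uniformly in $z$,
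$$b(\theta)=\frac{f\ell_\lambda}{z\Delta_\lambda}\{1+o_p(1)\},\qquad \theta R(\theta)=\phi+o_p(1).$$
By the definition of $\Delta_\lambda$,
$$\frac{Q(z\theta_\lambda)}{L\theta_\lambda^2}\to\frac1{2z^4}+z^2.$$
The limit has its unique minimum, $3/2$, at $z=1$.

For $z\ge2$, the penalty alone makes the ratio at least $4-o_p(1)$. For $z\le z_0<1$, (A.10) and the monotonicity of $b$ make it at least $c/z_0^2$, which exceeds 2 when $z_0$ is small. Hence $\hat\theta/\theta_\lambda\to1$.

Finally, $\hat a-a=O_p(k^{-1/2}+h)=O_p(h)=o_p(\Delta_\lambda)$, and (A.8) gives $\hat\beta=b(\hat\theta)\{1+o_p(1)\}$. Both claims follow. $\square$
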